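\documentclass[12pt]{amsart}
\usepackage{fullpage,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\hs}{\widehat{\sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Universal Approximation Theorem for Ridge Kernels with One Activation Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which kernels can be approximated by real linear combinations of the products $\sigma(\lan w,x\ran+b)\sigma(\lan w,y\ran+b)$ when the activation $\sigma$ is fixed. We call $\sigma$ kernel-universal if it approximates every kernel that all continuous activations together approximate. For continuous activations with an asymptotic expansion at infinity we prove that there are exactly three obstacles: $\sigma$ is an exponential polynomial, a sum of powers and logarithms centred at one point, or a square root of a polynomial. Thus $\tanh$, softplus, GELU and ReLU6 are kernel-universal, while $\cos$, ReLU and $\sqrt{1+t^2}$ are not. We also decide the question, with no expansion assumed, for all square integrable, all bounded monotone and all convex Lipschitz activations. Finally, we apply the classification to shift-invariant kernels.
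\end{abstract}

\maketitle

\section{Introduction}

A \textit{Mercer kernel} on $\R^d$ is a continuous symmetric function $k:\R^d\times\R^d\to\R$ whose Gram matrices are positive semidefinite. It is \textit{shift invariant} if it depends only on $x-y$. Large-scale kernel machines replace $k$ by a \textit{ridge kernel}
\begin{equation}\label{RK}
k(x,y|\vartheta)=\sum_{j=1}^{m} c_j\,\sigma(\lan w_j,x\ran+b_j)\,\sigma(\lan w_j,y\ran+b_j),
\end{equation}
where $\vartheta=(c_j,w_j,b_j)_{j=1}^m$ and the activation $\sigma:\R\to\R$ is continuous. For $c_j>0$ this is the covariance of a network with one hidden layer and independent output weights \cite{Neal}. For $\sigma=\cos$ we obtain the random features of Rahimi and Recht \cite{RR}, which approximate every shift-invariant Mercer kernel.

Dziedziul, Kryzhevich and Wieczy\'nski \cite{DKW} asked which kernels can be approximated in this way. They first let the activation change from term to term. Using the theory of Lin and Pinkus \cite{LP}, they described the space
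\[
\overline{\spa}\,\{g_1(\lan w,x\ran)g_2(\lan w,y\ran):\ w\in\R^d,\ g_1,g_2\in C(\R)\}
\]
and showed that it is smaller than $C(\R^{2d})$ for $d>1$. All closures refer to uniform convergence on compact sets. Let $S^d$ be the set of symmetric functions in this space. A single activation generates the subspace
\[
V^d_\sigma=\overline{\spa}\,\{\sigma(\lan w,x\ran+b)\,\sigma(\lan w,y\ran+b):\ w\in\R^d,\ b\in\R\}\subset S^d .
\]
Here the coefficients $c_j$ may have both signs, as in \cite[Theorem 5.1]{DKW}, which says that $V^d_{\cos}$ contains the symmetric shift-invariant functions.

\begin{definition}
The activation $\sigma$ is \textit{kernel-universal} if $V_\sigma^d=S^d$ for all $d\geq1$.
\end{definition}

For functions of one argument the corresponding question is settled by the theorem of Leshno, Lin, Pinkus and Schocken \cite{LLPS}: the functions $\sigma(\lan w,x\ran+b)$ span a dense subspace of $C(\R^d)$ if and only if $\sigma$ is not a polynomial. It follows that combinations of the sections $k(\cdot,y|\vartheta)$ are dense for every such $\sigma$ \cite[Section 7]{DKW}. This does not determine $V_\sigma^d$, because the two factors in \eqref{RK} share both the weight and the bias. In fact the answer for kernels is different. It involves three types of activations.

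\begin{itemize}
\item[I.] \textit{Cosine type}: $\sigma(t)=\sum_j q_j(t)e^{\lambda_jt}$ is a finite sum, with polynomials $q_j$ and $\lambda_j\in\C$.
\item[II.] \textit{ReLU type}: there is a point $a$ such that, on each side of $a$, $\sigma$ is a finite linear combination of functions $|t-a|^\alpha(\log|t-a|)^l$, $\alpha\in\R$, $l\in\Z_+$.
\item[III.] \textit{Multiquadric type}: $\sigma^2$ is a polynomial.
\end{itemize}

Our main result, Theorem \ref{main}, states that \textit{a tame activation is kernel-universal if and only if it is of none of these three types}. Tame means that $\sigma$ has asymptotic expansions at $\pm\infty$ in the functions $e^{i\lambda t}|t|^\alpha(\log|t|)^l$, see Definition \ref{tame}. On bounded intervals only continuity is required. In particular, $\cos$ and ReLU, the two activations most used for random features, are exceptions, whereas ReLU with a second corner is not.

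Theorem \ref{second} and Corollary \ref{classes} treat square integrable, bounded monotone and convex Lipschitz activations without any expansion. Theorem \ref{shift} extends \cite[Theorem 5.1]{DKW} from the cosine to exactly those tame activations which are not of type II. Some condition at infinity is needed in the main theorem: we show that the triangle wave is of none of the three types and is not kernel-universal.

We know of no earlier classification of this kind. Work on random features \cite{Liu}, including signed ones \cite{Wang}, represents a given kernel by features adapted to it. Simon, Anand and DeWeese \cite{Simon} fix Gaussian weights and choose the activation so as to produce a dot-product kernel on the sphere. The closest analogue of our problem is the recovery of an operator from its diagonal matrix coefficients in a wavelet system, studied by F\"uhr \cite{Fuhr}; see also \cite{Berge} and, for the Heisenberg group, \cite{Kiukas}. There the window is square integrable, which excludes sigmoids, rectifiers and all three types above.

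The proof starts with the duality argument of Cybenko \cite{Cybenko}. We expand the ambiguity function of $\sigma$ at frequency zero and pass to the first nonvanishing moment of an annihilating measure. This reduction is close in spirit to the Titchmarsh theorem for supersolvable groups \cite{Garncarek}. A Tauberian lemma and a factorization lemma then determine $\hs$ up to a phase. The phase is controlled by Blaschke's condition, as in the classical proof of the M\"untz--Sz\'asz theorem.

\section*{\large{Linear relations between ridge kernels}}

\section{Preliminaries}

By the Stone--Weierstrass theorem, $S^1$ consists of all continuous symmetric functions on $\R^2$. We write $V_\sigma=V^1_\sigma$.

\begin{lemma}\label{dim}
For every $d\geq 1$ we have $V_\sigma^d=S^d$ if and only if $V_\sigma=S^1$.
\end{lemma}

\begin{proof}
Symmetrizing the approximants, we see that $S^d$ is the closed span of the functions $k(\lan w,x\ran,\lan w,y\ran)$ with $k\in S^1$. If $k\in V_\sigma$, such a function lies in $V^d_\sigma$. Conversely, restriction of $x$ and $y$ to the first coordinate axis maps $V^d_\sigma$ into $V_\sigma$ and $S^d$ onto $S^1$.
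\end{proof}

We use $\widehat f(\xi)=\int f(t)e^{-it\xi}dt$ and denote by $D=t\,d/dt$ the Euler operator, in any variable. A \textit{power-log sum} is a finite linear combination, with complex coefficients, of the functions
\[
t^\alpha(\log t)^l,\qquad t>0,\quad \alpha\in\R,\quad l\in\Z_+ .
\]
These sums are exactly the distributions on $(0,\infty)$ killed by $Q(D)$ for some nonzero polynomial $Q$ with real roots. A nonzero power-log sum $Y$ has a leading term at $0$ and at $\infty$, and $DY/Y$ has a finite real limit at each end.

Let $\calP$ be the space of distributions on $\R$ which are power-log sums in $|t|$ on each open half-line. Any two power-log sums occur as such restrictions. Since $D\delta^{(j)}=-(j+1)\delta^{(j)}$, we have $T\in\calP$ if and only if $Q(D)T=0$ on $\R$ for some $Q$ as above. The elements of $\calP$ are tempered and $\widehat{DT}=-(1+D)\widehat T$. Hence the Fourier transform maps $\calP$ onto itself.

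\begin{definition}\label{tame}
A locally bounded measurable function $f$ on $\R$ is \textit{tame} if there is a finite set of frequencies $\Lambda\subset\R$ such that for every $N$ there are $T_\lambda\in\calP$ with
\[
f(t)=\sum_{\lambda\in\Lambda}e^{i\lambda t}\,T_\lambda(t)+O(|t|^{-N}),\qquad |t|\to\infty .
\]
\end{definition}

\begin{lemma}\label{FT}
If $f$ is tame, then $\widehat f$ is smooth on $\R\setminus\Lambda$. As $\xi\to0\pm$, the function $\widehat f(\xi)$ has an expansion to any order in power-log sums of $|\xi|$, and the expansion may be differentiated term by term.
\end{lemma}

\begin{proof}
Use the definition with $N+2$. Then $g=f-\sum e^{i\lambda t}T_\lambda$ is the sum of a compactly supported distribution and a function bounded by $C(1+|t|)^{-N-2}$. Thus
\[
\widehat f(\xi)=\sum_{\lambda\in\Lambda}\widehat T_\lambda(\xi-\lambda)+\widehat g(\xi),\qquad \widehat T_\lambda\in\calP,\quad \widehat g\in C^N(\R).
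\]
Near $0$ apply Taylor's formula to $\widehat g$ and to the terms with $\lambda\neq0$. Since $N$ is arbitrary, both statements follow.
\end{proof}

The next lemma combines two classical facts.

\begin{lemma}\label{Wiener}
Let $F\in L^\infty(\R)$, let $\mu\ne0$ be a finite measure, and let $F*\mu=0$. Then $\widehat\mu$ vanishes on the support of $\widehat F$. If moreover $F(x)=O(e^{-x})$ as $x\to+\infty$, then $F=0$.
\end{lemma}

\begin{proof}
For $\mu\in L^1$ the first statement is Wiener's theorem \cite[Theorem 9.3]{Rudin}. In general, convolve $\mu$ with a Gaussian. In particular $\widehat F$ vanishes on an interval. Under the decay assumption, $\widehat F$ is the boundary value of a function which is holomorphic for $0<\operatorname{Im}\tau<1/2$ and is $O(1/\operatorname{Im}\tau)$ there. Such a function is zero if its boundary value vanishes on an interval \cite[Theorem 3.1.15]{Hormander}.
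\end{proof}

\begin{lemma}\label{Tauber}
Let $\mu\neq0$ be a finite measure on $(0,1]$. Let $R\in C(\R)$ have polynomial growth, and suppose that, near $0$ and on each side of it, $\widehat R$ is a power-log sum in $|\xi|$ plus a bounded function. If
\[
P(w)=\int R(wh)\,d\mu(h),\qquad w>0,
\]
is a power-log sum, then so is the restriction of $R$ to $(0,\infty)$.
\end{lemma}

\begin{proof}
Distributions supported at $0$ belong to $\calP$. So we can write $R=T+R_1$, where $T\in\calP$ and $\widehat R_1$ is a bounded function near $0$. Choose $Q\neq0$ with real roots such that $Q(D)$ kills both $T$ and $P$. For $\chi\in C_c^\infty(0,\infty)$ let $\chi_1$ be the result of applying the transpose of $Q(D)$ to $\chi$, and put
\[
f(w)=\int R(wh)\chi_1(h)\,dh,\qquad w>0 .
\]
This function is bounded for $w\le1$. Since $D$ commutes with dilations, $T$ does not contribute to it, and
\[
f(w)=\frac1{2\pi}\big\lan\widehat R_1(\xi),\widehat\chi_1(-w\xi)\big\ran=O(1/w),\qquad w\to\infty.
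\]
Indeed, after a smooth cutoff, the part near $\xi=0$ is $O(1/w)$ and the rest decays rapidly. Moreover,
\[
\int f(wh)\,d\mu(h)=\int P(wh)\chi_1(h)\,dh=0 .
\]
Apply Lemma \ref{Wiener} to $F(x)=f(e^x)$ and the image of $\mu$ under $h\mapsto-\log h$. We get $f(1)=0$. As $\chi$ is arbitrary, $Q(D)R=0$ on $(0,\infty)$.
\end{proof}

\begin{lemma}\label{algebra}
Let $E\ne0$ be a power-log sum and $G$ a quotient of power-log sums. Put $G_0=1$ and $G_{j+1}=DG_j+GG_j$. If every $EG_j$ is a power-log sum, then
\[
G=DY/Y+H
\]
for some power-log sums $Y\neq0$ and $H$.
\end{lemma}

\begin{proof}
The exponents of $E$ and $EG$ generate a subgroup $\Gamma\cong\Z^n$ of $\R$. The ring $\calR$ of power-log sums with exponents in $\Gamma$ is closed under $D$. It is isomorphic to $\C[X_0,X_1^{\pm1},\ldots,X_n^{\pm1}]$, so it has unique factorization. Each $G_j$ lies in its field of fractions, so $aEG_j\in\calR$ for some nonzero $a\in\calR$. Sorting the exponents of $EG_j$ by cosets of $\Gamma$ gives $EG_j\in\calR$. Hence, at each prime $\mathfrak p\in\calR$, the pole order of $G_j$ is bounded in $j$.

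The operator $D$ raises a pole order by at most one. If $G$ had a pole of order $m\geq2$ at $\mathfrak p$, then $G_j$ would have a pole of order $jm$. So all poles of $G$ are simple. Let $G=a/\mathfrak p$, with $a$ in the local ring at $\mathfrak p$. By induction,
\[
\mathfrak p^jG_j\equiv a\,(a-D\mathfrak p)\cdots\big(a-(j-1)D\mathfrak p\big)\pmod{\mathfrak p}.
\]
For large $j$ the left side is $0$ modulo $\mathfrak p$. Thus $a\equiv n_{\mathfrak p}D\mathfrak p$ for some $n_{\mathfrak p}\in\Z_+$. Let $Y=\prod\mathfrak p^{n_{\mathfrak p}}$, the product being over the poles of $G$. Then $G-DY/Y$ has no poles and belongs to $\calR$.
\end{proof}

\section{Measures vanishing on $V_\sigma$}

An \textit{annihilator} of $\sigma$ is a compactly supported real measure $\nu$ on $\R^2$, invariant under $(s,t)\mapsto(t,s)$, such that
\begin{equation}\label{ann}
\int\sigma(ws+b)\,\sigma(wt+b)\,d\nu(s,t)=0\qquad\text{for all } w,b\in\R .
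\end{equation}
By the Hahn--Banach and Riesz theorems, a function $k\in S^1$ lies in $V_\sigma$ if and only if $\int k\,d\nu=0$ for all annihilators. We call an annihilator \textit{diagonal} if it is supported on the line $s=t$. We shall often use the coordinates
\[
u=(s+t)/2,\qquad h=t-s .
\]

\begin{lemma}\label{elim}
Suppose that $\sigma\in C(\R)$ has an annihilator which is not diagonal. Then for every $r\geq0$ it has a nonzero annihilator $\nu$ whose restriction to the diagonal is zero and which satisfies
\begin{equation}\label{moments}
\int f(s)\,t^j\,d\nu(s,t)=0,\qquad 0\le j<r,
\end{equation}
for all bounded Borel functions $f$.
\end{lemma}

\begin{proof}
Let $\nu$ be an annihilator which is not diagonal. Its image $\nu'$ under $(s,t)\mapsto(2s,2t)$ is an annihilator. So is $\alpha*\nu$, where $\alpha$ is a compactly supported real measure on $\R$, placed on the diagonal.

Let $\Pi$ be one of the following maps into measures on $\R$: restriction to the diagonal, or the image of $(t-s)^j\nu$ under $(s,t)\mapsto s$, for some $0\le j<r$. Each of them satisfies $\Pi(\alpha*\nu)=\alpha*\Pi\nu$, and $\Pi\nu'=0$ if and only if $\Pi\nu=0$. If $\Pi\nu\neq0$, replace $\nu$ by
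\[
\widetilde\nu=(\Pi\nu)*\nu'-(\Pi\nu')*\nu .
\]
Then $\Pi\widetilde\nu=0$, and each of our maps which vanished on $\nu$ vanishes on $\widetilde\nu$. Let $h_0>0$ be the maximum of $|h|$ on the support of $\nu$. On the set $|h|>h_0$ the measure $\widetilde\nu$ is a convolution of two nonzero compactly supported measures. It is nonzero there, because their Fourier transforms are entire. So $\widetilde\nu$ is not diagonal. We apply this step to each map in turn.
\end{proof}

From now until the end of the proof of Theorem \ref{offdiag}, $\sigma$ is continuous and tame. We enlarge $\Lambda$ so that $\Lambda=-\Lambda$ and $0,1\in\Lambda$, and we let $p_0$ be the least distance between distinct points of $\Lambda$. Consider the ambiguity function
\begin{equation}\label{amb}
A(p,h)=\int\sigma(u-h/2)\,\sigma(u+h/2)\,e^{-ipu}\,du,
\end{equation}
understood as the Fourier transform in $u$ of a tempered distribution.

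\begin{lemma}\label{expansion}
The function $A$ is continuous on $(0,p_0)\times\R$. For every $N$ there is $N'$ such that, as $p\to0+$ and uniformly in $h$,
\begin{equation}\label{Aexp}
A(p,h)=\sum_{\beta\le N,\ l\geq 0}p^\beta(\log p)^lA_{\beta,l}(h)+o(p^N)\,(1+|h|)^{N'} .
\end{equation}
The sum is finite. The functions $A_{\beta,l}$ are continuous, even and of polynomial growth, and they do not depend on $N$. For $0<p<p_0$ the Fourier transform of $A(p,\cdot)$ is
\begin{equation}\label{product}
\hs(\xi+p/2)\,\overline{\hs}(\xi-p/2).
\end{equation}
\end{lemma}

\begin{proof}
We have a finite decomposition
\[
\sigma(u-h/2)\sigma(u+h/2)=\sum_m a_m(h)e_m(u)+g(u,h),\qquad
|g(u,h)|\le\frac{C(1+|h|)^{N'}}{(1+|u|)^{N+3}} .
\]
Here $e_m$ is a function $e^{i\lambda u}|u|^\alpha(\log|u|)^l$, $\lambda\in\Lambda+\Lambda$, cut off to $u\geq1$ or to $u\le-1$, and $a_m$ is continuous and of polynomial growth. For $|u|\geq1+|h|$ the bound follows from Definition \ref{tame} and Taylor's formula in $h/u$, both taken to a high order. For $|u|\le1+|h|$ it follows from polynomial growth, after increasing $N'$.

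The set $\Lambda+\Lambda$ does not meet $(0,p_0)$, and Lemma \ref{FT} applies to each $e_m$. The Fourier transform of $g$ in $u$ has $N+1$ derivatives in $p$, continuous in $(p,h)$ and bounded by $C(1+|h|)^{N'}$. This proves continuity and \eqref{Aexp}. The coefficients are unique, and they are even because $A$ is even in $h$.

The Fourier transform of $\sigma(u-h/2)\sigma(u+h/2)$ in both variables is \eqref{product}. For $0<p<p_0$ the points $\xi\pm p/2$ cannot both lie in $\Lambda$, so locally one factor is smooth. Hence \eqref{product} is a distribution in $\xi$ depending continuously on $p$. So is the Fourier transform of $A(p,\cdot)$, and they agree for each $p$.
\end{proof}

We need only the coefficients $A_j=A_{j,0}$ with $j\in\Z$. They vanish for all sufficiently negative $j$. By \eqref{Aexp}, on $\R\setminus\Lambda$ the function $\widehat A_j$ is the coefficient of $p^j$ in the Taylor series of \eqref{product}. In particular it is zero there for $j<0$.

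\begin{proposition}\label{relation}
Suppose that $\sigma$ has an annihilator which is not diagonal. Then there are finite measures $\mu_0\neq0,\mu_1,\mu_2,\ldots$ on $(0,1]$ such that
\begin{equation}\label{star}
\sum_{m\geq0}w^m\int A_{j-m}(wh)\,d\mu_m(h)=0,\qquad w>0,\quad j\in\Z .
\end{equation}
Moreover, $A_j\in\calP$ for all $j$.
\end{proposition}

\begin{proof}
Take $\nu$ from Lemma \ref{elim} with $r=0$, and dilate it so that $|h|\le1$ on its support. The Fourier transform of \eqref{ann} in $b$ gives
\begin{equation}\label{FTb}
\int e^{ipwu}A(p,wh)\,d\nu(u,h)=0,\qquad 0<p<p_0,\quad w>0 .
\end{equation}
Both $A$ and $\nu$ are even in $h$, and $\nu$ has no mass on $h=0$. So we may integrate over $h>0$ only. Let $\nu_m$ be the image of $u^m\nu|_{h>0}$ on the $h$-axis. By the Weierstrass theorem some $\nu_m$ is nonzero. Let $n$ be the first such index, and put $\mu_m=i^m\nu_{n+m}/(n+m)!$. Expanding the exponential and dividing by $(ipw)^n$, we get
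\[
\sum_{m\geq0}(pw)^m\int A(p,wh)\,d\mu_m(h)=0,\qquad \|\mu_m\|\le C^{m+1}/m! .
\]
Insert \eqref{Aexp}. The coefficient of $p^j$ without a logarithm is \eqref{star}.

We prove that $A_j\in\calP$ by induction on $j$. Suppose that $A_{j-m}\in\calP$ for all $m\geq1$. These functions are continuous at $0$, so each of their terms is a constant or has a positive exponent. Therefore the summands of \eqref{star} with $m\geq1$ are power-log sums in $w$, and so is $\int A_j(wh)\,d\mu_0(h)$. In a punctured neighbourhood of $0$, $\widehat A_j$ is a finite linear combination of products of derivatives of $\hs$ and $\overline{\hs}$. By Lemma \ref{FT}, the function $R=A_j$ satisfies the assumptions of Lemma \ref{Tauber}. Since $A_j$ is even, $A_j\in\calP$.
\end{proof}

\section{Characterization of the exceptional activations}

\begin{theorem}\label{offdiag}
Let $\sigma$ be continuous and tame, and suppose that it has an annihilator which is not diagonal. Then either $\sigma(t)=\sum_{\lambda\in\Lambda}q_\lambda(t)e^{i\lambda t}$ with polynomials $q_\lambda$, or $\sigma$ is of type {\rm II}.
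\end{theorem}

\begin{proof}
By Proposition \ref{relation}, the restriction $B_j$ of $\widehat A_j$ to $(0,\infty)$ is a power-log sum, and $B_j=0$ for $j<0$. On $(0,\infty)\setminus\Lambda$ the product \eqref{product} has the Taylor series $\sum B_j(\xi)p^j$. Substituting $\xi+p/2$ for $\xi$, we obtain
\begin{equation}\label{Ej}
\hs^{(j)}\,\overline{\hs}=j!\,E_j\qquad\text{on }(0,\infty)\setminus\Lambda,
\end{equation}
where the $E_j$ are power-log sums, related to the $B_j$ by
\begin{equation}\label{EB}
E_j=\sum_{m=0}^j\frac{B_{j-m}^{(m)}}{2^m\,m!},\qquad
B_j=\sum_{m=0}^j\frac{(-1)^mE_{j-m}^{(m)}}{2^m\,m!}.
\end{equation}
If $E_0=0$, then $\hs$ is supported in $\Lambda$, because $\hs(-\xi)=\overline{\hs}(\xi)$. This is the first alternative. We assume from now on that $E_0\ne0$.

\medskip
\textbf{Step 1. A differential equation for $\hs$.} Put $G=\xi E_1/E_0$ and define $G_j$ as in Lemma \ref{algebra}. On an interval of $(0,\infty)\setminus\Lambda$ where $E_0\ne0$ we have $D^j\hs=G_j\hs$. By \eqref{Ej}, $E_0G_j$ is a linear combination of the $\xi^mE_m$, $m\le j$. The lemma gives power-log sums $Y\ne0$ and $H$ such that
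\begin{equation}\label{ODE}
D\hs=(DY/Y+H)\,\hs
\end{equation}
on $(0,\infty)\setminus\Lambda$, away from the isolated zeros of $E_0Y$.

Since $|\hs|^2=E_0$, the expansion of $\hs$ at $0+$ given by Lemma \ref{FT} is not zero. Hence $G=D\hs/\hs$ has a finite real limit at $0$, and so does $H$. Multiplying $Y$ by a real power of $\xi$, we make the limit of $H$ zero. Now all exponents in $H$ are positive. Next, $2\operatorname{Re}G=DE_0/E_0$ and $DY/Y$ are bounded at infinity. So $\operatorname{Re}H$ is bounded at infinity, and therefore $\operatorname{Re}H=0$.

The coefficient of $\xi^1(\log\xi)^0$ in $H$ is thus $ia$ with $a\in\R$. The translate $\sigma(\cdot-a)$ is tame, has the same annihilators, and satisfies \eqref{ODE} with $H-ia\xi$ in place of $H$. We replace $\sigma$ by this translate and redefine $A_j,B_j,E_j$ accordingly. So we may assume that this coefficient is zero.

\medskip
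\textbf{Step 2. We show that $H=0$.} Otherwise $H\sim c\,\xi^\gamma(\log\xi)^r$ as $\xi\to\infty$, where $c\neq0$, $\gamma>0$ and $(\gamma,r)\ne(1,0)$. The quotients $g_j=j!E_j/E_0=\hs^{(j)}/\hs$ satisfy
\[
g_{j+1}=g_j'+Gg_j/\xi=(H+O(1))\,g_j/\xi .
\]
Thus $E_j\sim E_0(H/\xi)^j/j!$. For $m\geq1$ we have $E_{j-m}^{(m)}=O(\xi^{-m}E_{j-m})=o(E_j)$. By \eqref{EB}, there are $z_0\in\R$, $r_0\in\Z_+$ and constants $\kappa_j\ne0$ such that, for $j\geq0$,
\begin{equation}\label{Bj}
B_j(\xi)\sim \kappa_j\,\xi^{-1-z_j}(\log\xi)^{r_0+rj},\qquad z_j=z_0+(1-\gamma)j .
\end{equation}

Write
\[
A_j(h)=\sum_{z\geq0}|h|^zP_{j,z}(\log|h|)
\]
with polynomials $P_{j,z}$. By continuity, $P_{j,0}$ is constant. On $\xi>0$ the Fourier transform of $|h|^z$ is $-2\Gamma(z+1)\sin(\pi z/2)\,\xi^{-1-z}$. Differentiating in $z$, we see that $|h|^zP(\log|h|)$ is transformed into $\xi^{-1-z}\widetilde P(\log\xi)$. Here $\widetilde P$ has the same degree as $P$, unless $z$ is an even integer. In that case the degree drops by one, and constants are sent to zero. Comparison with \eqref{Bj} gives the following facts.
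\begin{itemize}
\item[(a)] For $j\geq0$ we have $z_j>0$, $P_{j,z_j}\neq0$ and $\deg P_{j,z_j}\geq r_0+rj$.
\item[(b)] If $j<0$, or if $j\geq0$ and $z<z_j$, then $P_{j,z}$ is constant, and it is zero unless $z$ is an integer.
\end{itemize}
By (a), $\gamma\le1$.

The function $M(z)=\int h^z\,d\mu_0(h)$ is holomorphic and bounded for $\operatorname{Re}z>0$. It is not identically zero, since its boundary function is the Fourier transform of a nonzero finite measure. Collect in \eqref{star} the terms containing the power $w^{z_j}$. For $1\le m\le j$ we have $z_j-m<z_{j-m}$, because $\gamma>0$. So (b) applies to the contribution of every summand with $m\geq1$. With $P=P_{j,z_j}$ we obtain
\begin{equation}\label{zeros}
\sum_{l\geq0}\frac{M^{(l)}(z_j)}{l!}\,P^{(l)}(\log w)=C_j,\qquad w>0,
\end{equation}
where $C_j$ is a constant, equal to zero if $z_j\notin\Z$.

Suppose that $\gamma=1$. Then $r\geq1$ and $z_j=z_0$ for all $j$. Let $l_0\geq 0$ be the order of vanishing of $M$ at $z_0$. For large $j$ the left side of \eqref{zeros} is a polynomial in $\log w$ of degree $\deg P-l_0>0$, a contradiction.

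Suppose that $\gamma<1$. Then \eqref{zeros} gives $M(z_j)=0$ whenever $z_j\notin\Z$. Since $0<1-\gamma<1$, two consecutive $z_j$ cannot both be integers. Hence $\sum z_j/(1+z_j^2)$, taken over these zeros, diverges. This contradicts Blaschke's condition for bounded holomorphic functions in a half-plane. So $H=0$.

\medskip
\textbf{Step 3. The points of $\Lambda$.} By \eqref{ODE}, $\hs=c_JY$ on each component $J$ of $(0,\infty)\setminus\Lambda$. The constant does not change at a zero of $Y$, because $\hs$ is smooth and the zero has finite order. The identity $|c_J|^2|Y|^2=E_0$ extends from $J$ to $(0,\infty)$ by analyticity. So we can normalize $Y$ to have $|c_J|=1$ for all $J$.

Fix $\lambda\in\Lambda$, $\lambda>0$. Near $\lambda$, the distribution $\hs$ is the function equal to $c_-Y$ on the left and to $c_+Y$ on the right, plus a distribution $\Delta$ supported at $\lambda$. For $|\xi-\lambda|<p_0/2$ and $0<p<p_0$, the product \eqref{product} equals $Y(\xi+p/2)\overline Y(\xi-p/2)+Z_p(\xi)$, where
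\[
\begin{aligned}
Z_p(\xi)={}&(c_+\overline{c_-}-1)\,Y(\xi+p/2)\,\overline Y(\xi-p/2)\,\mathbf 1_{\{|\xi-\lambda|<p/2\}}\\
&+\overline{c_-}\;\overline Y(\xi-p/2)\,\Delta(\xi+p/2)+c_+Y(\xi+p/2)\,\overline\Delta(\xi-p/2).
\end{aligned}
\]
For smooth $\varphi$, the function $p\mapsto\lan Z_p,\varphi\ran$ is smooth up to $p=0$. Its $j$th Taylor coefficient is $\lan Z^{j},\varphi\ran$, with a distribution $Z^j$ supported at $\lambda$. By Lemma \ref{expansion}, near $\lambda$ this distribution is the difference between $B_j$ and the $j$th Taylor coefficient of $Y(\xi+p/2)\overline Y(\xi-p/2)$. Both are smooth functions, so $Z^j=0$.

If $\varphi$ is a polynomial, then $\lan Z_p,\varphi\ran$ extends to a real analytic function of $p\in(-p_0,p_0)$, so it vanishes identically. As $Z_p$ has compact support, $Z_p=0$. Restriction to $|\xi-\lambda|<p/2$ gives $c_+=c_-$. Then, looking at the point $\xi=\lambda-p/2$ for some $p$ with $Y(\lambda-p)\ne0$, we get $\Delta=0$.

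Consequently $\hs$ is a multiple of $Y$ on all of $(0,\infty)$. Since $\sigma$ is real, $\hs\in\calP$, and so $\sigma\in\calP$. Undoing the translation of Step 1, we see that $\sigma$ is of type II.
\end{proof}

In the opposite direction no assumption at infinity is needed.

\begin{proposition}\label{PDE}
If $\sigma\in C(\R)$ is of type {\rm I} or {\rm II}, then there is a nonzero linear differential operator $L$ with polynomial coefficients such that $Lk=0$, in the sense of distributions, for all $k\in V_\sigma$.
\end{proposition}

\begin{proof}
It suffices to kill the products $\sigma(ws+b)\sigma(wt+b)$ with $w\neq0$, since $V_\sigma$ is their closed span.

Let $\sigma=\sum q_je^{\lambda_jt}$ with $\deg q_j<m$. Put $L_{jl}=\lambda_l\partial_s-\lambda_j\partial_t$, or $L_{jl}=\partial_s$ if $\lambda_j=\lambda_l=0$. The operator $L_{jl}^{2m}$ kills $e^{w(\lambda_js+\lambda_lt)}$ times any polynomial of degree less than $2m$. So we can take $L=\prod_{j,l}L_{jl}^{2m}$.

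Let $\sigma$ be of type II, and choose $Q\neq0$ with $Q(D)\sigma(a+\cdot)=0$. For $m\in\Z$ let $\F_m$ be the space of distributions $T$ on $\R$ with $Q(D-m)T=0$. Considering the two half-lines and the origin, we get $\dim\F_m\le3\deg Q$. Multiplication by the variable maps $\F_m$ into $\F_{m+1}$, and differentiation maps it into $\F_{m-1}$. Hence each of the operators
\[
(t-s)^{j+l}\,\partial_s^j\partial_t^l,\qquad j+l\le n,
\]
maps $\F_0\otimes\F_0$ into $\sum_{|m|\le n}\F_m\otimes\F_{-m}$. The linear maps between these two spaces form a space of dimension $O(n)$, while we have more than $n^2/2$ linearly independent operators. For large $n$ a nontrivial combination $L$ of them kills $\F_0\otimes\F_0$. It commutes with translations along the diagonal, and $\sigma(ws+b)=f(s-c)$ for some $f\in\F_0$ and $c\in\R$. So $L$ kills all the products.
\end{proof}

\section*{\large{Universal property of a single activation}}

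\section{Universal Approximation Theorem for kernels}

\begin{theorem}\label{main}
A continuous tame activation $\sigma$ is kernel-universal if and only if it is not of type {\rm I}, {\rm II} or {\rm III}. A continuous activation of one of these types, tame or not, has $V^d_\sigma\ne S^d$ for every $d$. If $\sigma$ is of type {\rm III} and of neither of the other types, then
\[
V_\sigma=\{k\in S^1:\ k(s,s)\text{ is a polynomial of degree at most }\deg\sigma^2\}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{dim} we may take $d=1$. For types I and II, the operator $L$ of Proposition \ref{PDE} fails to kill some test function supported in $\{s<t\}$. The symmetric extension of this function is not in $V_\sigma$. For type III, $k(s,s)$ is a polynomial of degree at most $\deg\sigma^2$ for each $k\in V_\sigma$.

Now let $\sigma$ be tame and not of type I or II. Note that a function of type III is always tame. By Theorem \ref{offdiag}, every annihilator is diagonal. So the annihilators are exactly the compactly supported measures on the diagonal with
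\[
\int\sigma^2(ws+b)\,d\nu(s)=0\qquad\text{for all }w,b .
\]
If $\sigma^2$ is not a polynomial, then $\nu=0$ by the theorem of \cite{LLPS} quoted in the Introduction, and $V_\sigma=S^1$. If $\sigma^2$ is a polynomial, the functions $\sigma^2(ws+b)$ span the polynomials of degree at most $\deg\sigma^2$. This gives the last statement.
\end{proof}

For several classical families the asymptotic expansion can be dropped.

\begin{theorem}\label{second}
Let $\sigma\in C(\R)$, and let $\rho=\sigma^{(r)}$ be a distributional derivative. Suppose that either
\begin{itemize}
\item[(i)] $r\geq0$ and $\rho$ is a nonzero element of $L^2(\R)$, or
\item[(ii)] $r\geq1$, $\rho$ is a finite measure, and $|\widehat\rho\,|$ is not constant.
\end{itemize}
Then $\sigma$ is kernel-universal unless $\sigma^2$ is a polynomial.
\end{theorem}

\begin{proof}
As in the previous proof, it suffices to show that all annihilators are diagonal. Suppose not, and take $\nu$ from Lemma \ref{elim} with this $r$.

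\medskip
\textbf{Step 1.} We find an even entire function $\Psi\neq0$, bounded on $\R$ by $C(1+|\xi|)^{-2r}$, such that
\begin{equation}\label{energy}
\int_0^\infty|\widehat\rho(\xi)|^2\,\Psi(w\xi)\,d\xi=0,\qquad w>0 .
\end{equation}

If $r=0$, the function \eqref{amb} is bounded and continuous on $\R^2$, and \eqref{FTb} holds for all $p$. Let $n$ be the first index for which the image $\mu$ of $u^n\nu$ on the $h$-axis is nonzero. Divide \eqref{FTb} by $p^n$ and let $p\to0$. We get $\int A(0,wh)\,d\mu(h)=0$. By Plancherel's theorem this is \eqref{energy} with $\Psi=\widehat\mu$.

If $r\geq1$, put
\[
\psi(s,t)=\frac1{((r-1)!)^2}\int(s'-s)_+^{r-1}(t'-t)_+^{r-1}\,d\nu(s',t'),
\]
where $x_+^0=\mathbf 1_{\{x>0\}}$. By \eqref{moments} and symmetry, $\psi$ is bounded and has compact support. Also $\partial_s^r\partial_t^r\psi=\nu$. Insert in \eqref{ann} Taylor's formula for $\sigma$ with integral remainder. By \eqref{moments} the polynomial parts drop out, and
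\begin{equation}\label{psirho}
\iint\psi\Big(\frac{s-b}w,\frac{t-b}w\Big)\,d\rho(s)\,d\rho(t)=0,\qquad w>0 .
\end{equation}
The functions $\psi_m(h)=\int u^m\psi(u-h/2,u+h/2)\,du$ are even and compactly supported. They are continuous, also for $r=1$, by dominated convergence. Let $\psi_n$ be the first nonzero one. Since $\nu=(\partial_u^2/4-\partial_h^2)^r\psi$ and the lower moments vanish, $\psi_n^{(2r)}$ is a finite measure. So $\Psi=\widehat\psi_n$ has the required bound.

In both cases (i) and (ii), $|\rho|\otimes|\rho|$ is finite on every strip $|t-s|\le C$. Hence we may integrate \eqref{psirho} against $e^{-ipb}\,db$, divide by $p^n$ and let $p\to0$. The result is
\[
\iint\psi_n\Big(\frac{t-s}w\Big)\,d\rho(s)\,d\rho(t)=0,
\]
and Fourier inversion gives \eqref{energy}.

\medskip
\textbf{Step 2.} In case (i), letting $w\to0$ in \eqref{energy} gives $\Psi(0)=0$. So $F(x)=\Psi(e^{-x})$ is bounded and is $O(e^{-x})$ at $+\infty$. By \eqref{energy}, its convolution with the nonzero integrable function $e^x|\widehat\rho(e^x)|^2$ vanishes. Lemma \ref{Wiener} gives $\Psi=0$, a contradiction.

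In case (ii), put $F(x)=|\widehat\rho(e^x)|^2$ and $g(x)=e^{-x}\Psi(e^{-x})$. Then $F$ is bounded, $F*g=0$ and $g(x)=O(e^{-|x|})$. Thus $\widehat g$ is analytic and has isolated real zeros, and by Lemma \ref{Wiener} the support of $\widehat F$ is discrete. If $\widehat\varphi\in C_c^\infty(\R)$, then $F*\varphi$ is bounded and has finite spectrum, so it is a trigonometric polynomial. It has a limit at $-\infty$, so it is constant. As $\varphi$ is arbitrary, $F$ is constant, contrary to (ii).
\end{proof}

\begin{corollary}\label{classes}
Every nonzero $\sigma\in C(\R)\cap L^2(\R)$ is kernel-universal. So is every continuous, bounded, monotone, nonconstant $\sigma$. A convex Lipschitz function is kernel-universal unless it is affine on each side of some point or is the square root of a quadratic polynomial.
\end{corollary}

\begin{proof}
Apply Theorem \ref{second} with $r=0$, $1$ and $2$, respectively. The Fourier transform of a finite positive measure has constant modulus only if the measure is concentrated at one point. In the first two cases $\sigma^2$ is not a polynomial. In the third case, if it is one, its degree is at most two.
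\end{proof}

\section{Shift-invariant kernels and positive coefficients}

We now determine the tame activations for which the conclusion of \cite[Theorem 5.1]{DKW} holds.

\begin{theorem}\label{shift}
For a continuous tame $\sigma$ and $d\geq1$ the following are equivalent:
\begin{itemize}
\item[(i)] $V^d_\sigma$ contains $\varphi(x-y)$ for every even $\varphi\in C(\R^d)$;
\item[(ii)] $V^d_\sigma$ contains the Gaussian kernel $\exp(-|x-y|^2)$;
\item[(iii)] $\sigma$ is not of type {\rm II}.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

Let $\sigma$ be of type II. The operator constructed for this type in Proposition \ref{PDE} is a polynomial in $h,\partial_h,\partial_u$. Write it as
\[
L=\partial_u^nL',\qquad L'=L_0(h,\partial_h)+\partial_uL'',\qquad L_0\neq0 .
\]
The space $W=L'(\F_0\otimes\F_0)$ has finite dimension and is killed by $\partial_u^n$. So $\sum_{m<n}\partial_u^mW$ has finite dimension and is invariant under translations in $u$. Therefore it contains $L'V_\sigma$. If (ii) held, then by restriction and dilation $V_\sigma$ would contain $e^{-ch^2}$ for all $c>0$. These functions are linearly independent, and the entire solutions of $L_0f=0$ form a space of finite dimension. So their images under $L'$ span a space of infinite dimension, a contradiction. Thus (ii) implies (iii).

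Assume (iii). The functions $\cos\lan w,\cdot\ran$ span a dense subspace of the even continuous functions, so it suffices to prove (i) for $d=1$. Let $\nu$ be an annihilator. We must show that its image under $(s,t)\mapsto h^2$ is zero. Taking $w=0$ in \eqref{ann} shows that the total mass of $\nu$ is zero. This settles the case of a diagonal $\nu$.

Otherwise, by Theorem \ref{offdiag}, $\sigma=\sum q_\lambda e^{i\lambda t}$, and $\sigma$ is not a polynomial. Let $m$ be the largest degree of the $q_\lambda$ with $\lambda\ne0$, and let $a_\lambda$ be the coefficient of $t^m$ in $q_\lambda$. The left side of \eqref{ann} is an exponential polynomial in $b$. Its coefficient of $b^{2m}$ at frequency zero gives
\[
\int\Big(q(ws,wt)+\sum_{\lambda\ne0}|a_\lambda|^2e^{i\lambda wh}\Big)\,d\nu=0,\qquad w\in\R,
\]
with a fixed polynomial $q$. Expanding in $w$, we find $\int h^{2j}\,d\nu=0$ for all large $j$. By the Weierstrass theorem the image of $\nu$ is concentrated at $0$. Its mass is zero, so it vanishes.
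\end{proof}

Positive coefficients alone are not enough, even for $\tanh$. If $\sigma$ is monotone, $d=1$ and all $c_j>0$, then \eqref{RK} satisfies $\partial_x\partial_yk\geq0$ as a distribution, and the Gaussian kernel does not. They are enough after adding a multiple of one fixed Mercer kernel.

\begin{corollary}\label{positive}
Let $\sigma$ be kernel-universal and of polynomial growth, and let
\[
k_0(x,y)=\mathbb E\,\sigma(\lan w,x\ran+b)\,\sigma(\lan w,y\ran+b),
\]
where $(w,b)$ is a standard Gaussian vector. For every $k\in S^d$, every compact $K\subset\R^{2d}$ and every $\varepsilon>0$ there are $C>0$ and a kernel \eqref{RK} with all $c_j>0$ such that
\[
\sup_{(x,y)\in K}\big|k(x,y)+Ck_0(x,y)-k(x,y|\vartheta)\big|\le\varepsilon .
\]
\end{corollary}

\begin{proof}
Approximate $k$ on $K$ by \eqref{RK} with real $c_j$, and replace the measure $\sum c_j\delta_{(w_j,b_j)}$ by a sufficiently close mollification with compact support. Adding a large multiple of the Gaussian density makes this density positive. Truncate the resulting integral and approximate it by Riemann sums.
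\end{proof}

\section{Examples}

\subsection{Standard activations}

The table applies Theorem \ref{main}. Every function in it, except $e^t$, is tame.

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Activation} & \textbf{Kernel-universal}\\ \hline
$\tanh$, logistic, erf, $\arctan$, softsign, $e^{-t^2}$, $(\sin t)/t$ & yes\\
softplus, GELU, SiLU, Mish, ELU, SELU & yes\\
ReLU6, hard $\tanh$, hard swish & yes\\
$\cos t$, $e^t$, $t+\sin^2t$ & no, type I\\
ReLU, leaky ReLU, $|t|$, $t_+^\alpha$ with $\alpha>0$ & no, type II\\
$\sqrt{1+t^2}$ & no, type III\\ \hline
\end{tabular}
\end{center}

\subsection{The triangle wave}

Let $\sigma(t)=\operatorname{dist}(t,2\Z)$. It is bounded and has infinitely many corners, so it is of none of the three types. For $w\ne0$ put $s_j=(j-b)/w$. Then
\[
\partial_s^2\partial_t^2\big(\sigma(ws+b)\sigma(wt+b)\big)=4w^2\sum_{j,l\in\Z}(-1)^{j+l}\delta_{(s_j,s_l)} .
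\]
This measure is invariant under the area-preserving map $(s,t)\mapsto(t,2t-s)$, which sends the index $(j,l)$ to $(l,2l-j)$. Hence $\partial_s^2\partial_t^2k$ is invariant under this map for every $k\in V_\sigma$. The kernel $s^3t^3$ does not have this property, so $\sigma$ is not kernel-universal.

\subsection{Discussion}

Among tame activations, the restriction on ridge kernels found in \cite{DKW} is the only linear one, unless $\sigma$ is of type I, II or III. Types I and II add a differential equation, and type III adds a condition on the diagonal. The triangle wave shows that other relations appear when no condition at infinity is imposed. We have not classified all continuous activations, and the periodic ones are the natural next case. Our proofs use duality and give no bound on the number of terms in \eqref{RK} or on the constant in Corollary \ref{positive}.

\end{document}
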